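# Saddle Frank-Wolfe for Linear Bandit Designs Converges, but Can Take Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Saddle Frank-Wolfe*, the heuristic introduced by Degenne, Ménard, Shang and Valko (2020) to compute *transductive optimal designs*, and with them the characteristic time of best-arm identification in linear bandits. Its convergence was left open. First, we construct well-scaled instances in dimension $d$ on which it meets no tie and stays a factor $d^{\Omega(1)}$ away from the optimum for $\exp(d^{\Omega(1)})$ iterations. It therefore has no guarantee comparable to those known for G-optimal design. Second, we prove that it converges on every instance, including those whose optimal design is singular. The relative error is $O(d/\log n)$ for the last iterate and $O(d/\log^2 n)$ for the best one, whatever the number of arms. In the worst case, a 2-approximation thus takes $\exp(d^{\Theta(1)})$ iterations.

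## 1 Introduction

In pure exploration for linear bandits, an agent pulls arms $a\in\mathbb R^d$, observes noisy values of $\langle\theta,a\rangle$, and must answer a question about $\theta$. Deciding how to share the pulls among the arms is an optimal design problem. It appears in the lower bound on the sample complexity, and several algorithms solve it as a subroutine (Soare et al., 2014; Fiez et al., 2019).

**Transductive design.** An instance consists of a finite set of *arms* $\mathcal A$ spanning $\mathbb R^d$ and a finite set of *targets* $\mathcal B\subset\mathbb R^d$, not all zero. A *design* is a probability vector $w$ on $\mathcal A$. We set
$$V_w=\sum_a w^a aa^\top,\qquad \varphi(w)=\max_{b\in\mathcal B}\|b\|^2_{V_w^{-1}},\qquad \rho=\min_w\varphi(w),$$
where $\|b\|^2_{V^{-1}}=\sup_x(2\langle b,x\rangle-x^\top Vx)$ if $V$ is singular. The case $\mathcal B=\mathcal A$ is G-optimal design. For best-arm identification (BAI) with best arm $a^\star$, the targets
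$$\mathcal B^\star(\theta)=\{(a^\star-a)/\langle\theta,a^\star-a\rangle:\ a\ne a^\star\}$$
give the characteristic time $T^\star(\theta)=2\rho$.

**Algorithm.** For G-optimal design, a Frank-Wolfe method finds a $(1+\varepsilon)$-approximation in $O(d\log d+d/\varepsilon)$ iterations, for any number of arms (Khachiyan, 1996; Kumar and Yıldırım, 2005). Degenne et al. (2020, Remark 1) observe that no such guarantee was known for general targets. In their last appendix they propose the following method and leave its convergence to future work.

> **Saddle Frank-Wolfe.** Start from $V_0=U_0=I$. For $t=0,1,\dots$, put $W_t=V_t^{-1}U_tV_t^{-1}$ and
> $$a_t\in\arg\max_{a\in\mathcal A}a^\top W_ta,\qquad b_t\in\arg\max_{b\in\mathcal B}b^\top V_t^{-1}b,$$
> $$V_{t+1}=V_t+a_ta_t^\top,\qquad U_{t+1}=U_t+b_tb_t^\top.$$
> After $n$ iterations, return the empirical distribution $w_n$ of $a_0,\dots,a_{n-1}$.

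We call $a^\top W_ta$ the *score* of $a$ and $b^\top V_t^{-1}b$ the *variance* of $b$.

**Scale.** The initialization fixes a unit of length, so iteration bounds must refer to it. For $L\ge2$, we call an instance *$L$-scaled* if all arms and targets have norm at most $L$, some target has norm at least $1/L$, and some design $w^\circ$ satisfies $V_{w^\circ}\succeq L^{-2}I$. Every instance is $L$-scaled for some $L$.

**Contributions.** **1)** We show that Saddle Frank-Wolfe can lose a polynomial factor for exponentially many iterations, with $L$ polynomial in $d$. This happens even when it is used to compute the characteristic time of BAI. **2)** We prove that it always converges, at an explicit rate that does not depend on $|\mathcal A|$ or $|\mathcal B|$. **3)** We deduce that its worst-case iteration complexity lies between $\exp(d^{\Omega(1)})$ and $\exp(O(\sqrt d))$.

## 2 Lower Bound

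Our main result is proved in Appendix B.

**Theorem 1.** *There is an absolute constant $C$ such that, for every large enough integer $q$, some $d^{11}$-scaled instance in dimension $d\le q^C$, with $|\mathcal A|,|\mathcal B|\le e^{2q}$, has the following properties.*

1. *In each of the first $\lceil e^q\rceil$ iterations of Saddle Frank-Wolfe, both maximizers are unique.*
2. *Every design $w$ supported on the arms selected in these iterations satisfies $\varphi(w)\ge q\rho/140$.*

This excludes any iteration bound polynomial in $d$, $L$, $\log|\mathcal A|$ and $\log|\mathcal B|$, even for a constant-factor approximation. Changing the tie-breaking rule, returning the best iterate, or re-optimizing the weights of the selected arms does not help.

**A moving front.** The construction starts from a simple trajectory. The selected targets visit the coordinates one after another. The selected arms measure the visited coordinates with precision $q$ and all others with precision 1. Some additional arms measure all these coordinates with precision $q/16$, and they form a far better design. However, $U_t$ puts almost no weight on the coordinates not yet visited, so the additional arms never have the highest score.

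**A clock in small dimension.** The difficulty is to make the algorithm follow this trajectory. We attach a vector $c_i$ to the $i$-th arm and a vector $y_s$ to the $s$-th target. Their inner product is large when $s\le i$ and $s$ is close to $i$, and negligible when $s>i$. Selecting a target then raises the scores of the upcoming arms. Selecting an arm lowers the variances of the recent targets and spares the upcoming ones. Such vectors exist in a dimension polylogarithmic in the horizon.

**Calibration.** Consecutive scores differ by exponentially small amounts, far below the precision to which we know $V_t$. We therefore choose the length of each arm and target recursively, so that it meets a threshold exactly at its own time. For nearby times, we then compare only increments of scores.

**Best-arm identification.** The example survives the special form of the targets in BAI.

**Corollary 1.** *Theorem 1 also holds with $\mathcal B=\mathcal B^\star(\theta)$ for some $\theta$. The estimate $2\varphi(w_n)$ of the characteristic time is then at least $qT^\star(\theta)/140$ for all $1\le n\le e^q$.*

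## 3 Convergence

### 3.1 Notations

We write $v_t=b_t^\top V_t^{-1}b_t$ for the largest variance, $s_t=a_t^\top W_ta_t$ for the largest score, and $F_t=\operatorname{tr}(U_tV_t^{-1})$. The *energy* is
$$\Psi_t=t^2(v_t+s_t)-2tF_t .$$
Up to the initialization, $\Psi_t/t$ is the Frank-Wolfe gap of the game with payoff $\operatorname{tr}(UV^{-1})$.

### 3.2 Analysis

**Comparison across lags.** The pair $(a_t,b_t)$ was already available at time $t-h$. Hence $\Psi_t-\Psi_{t-h}$ is at most the gain made by that fixed pair over $h$ steps. This gain consists of an antisymmetric coupling between arms and targets, and a term that comes from the convexity of $V\mapsto V^{-1}$. We average over about $\log n$ scales of $h$, with weights chosen so that the second term absorbs most of the first. What remains carries a factor $1/\log^2n$.

**Singular designs.** The gradient of the payoff is neither bounded nor continuous on the simplex. We measure each step in the geometry given by the current $V_t$ and $U_t$, and charge its size to the growth of $\log\det V_t$ and $\log\det U_t$. This is why the bounds depend on $d$ rather than on the number of arms.

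**Theorem 2.** *There is an absolute constant $C$ such that, for every $L$-scaled instance, every tie-breaking rule and every $n\ge L^C$:*

1. $\varphi(w_n)\le C(d\log n)^2\rho$;
2. *if $\log n\ge C\sqrt d$, then* $\min_{t\le n}\varphi(w_t)\le(1+Cd/\log^2n)\,\rho$;
3. *if $\log n\ge Cd$, then* $\varphi(w_n)\le(1+Cd/\log n)\,\rho$.

*In particular, $\varphi(w_n)\to\rho$ on every instance.*

The proof is in Appendix C.

### 3.3 Iteration complexity

Consider the $d^{11}$-scaled instances of dimension at most $d$. By Theorem 2, Saddle Frank-Wolfe is within a polynomial factor of the optimum after polynomially many iterations. By Theorem 1, a polynomial factor can persist for exponentially long. If $n(d)$ is the worst-case number of iterations until a first 2-approximation, then for large $d$,
$$\exp\big(d^{\Omega(1)}\big)\le n(d)\le\exp\big(O(\sqrt d)\big).$$

## 4 Related Work

**Fictitious play.** Saddle Frank-Wolfe is fictitious play with linearized best responses. For matrix games, Robinson (1951) proves convergence, and Daskalakis and Pan (2014) obtain slow polynomial rates under adversarial tie-breaking. Wang (2025) and Abernethy et al. (2026) give slow examples that do not rely on ties, the latter with arbitrarily slow polynomial rates. These results concern the decay of an additive gap in a bilinear game. Theorem 1 concerns a large multiplicative loss in a nonlinear game, where both players must play rank-one matrices of small dimension.

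**Saddle point Frank-Wolfe.** The general method goes back to Hammond (1984) and is studied by Gidel et al. (2017). Hough (2026) proves convergence for monotone $C^1$ operators on compact convex sets, and Harks (2026) obtains rates under Lipschitz assumptions. The design game satisfies neither hypothesis. The use of the gap as an energy comes from the continuous-time theory (Harris, 1998; Hofbauer and Sorin, 2006).

**Frank-Wolfe self-play.** The closest work in bandits is by Liu et al. (2025). They study a related method whose payoff mixes the reciprocals of the variances, and prove convergence of the game value for linear BAI through differential inclusions. Theorem 2 treats the method of Degenne et al. (2020), allows arbitrary targets, and is non-asymptotic.

**Tools.** Our clock combines two standard devices: the dyadic factorization of a triangular matrix (see Dwork et al., 2010), and random projection as used for approximate rank (see Alon et al., 2013). The log-determinant potential is standard in linear bandits (Abbasi-Yadkori et al., 2011).

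## 5 Conclusion

Saddle Frank-Wolfe converges on every transductive design problem, but it does not inherit the efficiency of its G-optimal counterpart. Two gaps remain. The exponent of $d$ in our lower bound is small, and we do not know whether the exponent $1/2$ in the upper bound is sharp. Also, our instance uses a new arm at every iteration, so an iteration bound polynomial in $L$, $|\mathcal A|$ and $|\mathcal B|$ at fixed accuracy is not excluded.

## A Outline

Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Theorem 2. Appendix D states the concentration results that we use. Notation introduced in an appendix is local to it. We write $\|\cdot\|$ for the Euclidean and operator norms, and $X(j)$ for the $j$-th diagonal entry of a matrix $X$.

## B Proof of the Lower Bound

### B.1 Parameters

Let $N=q^{C_0}$, where $C_0$ is a large absolute integer, and set
$$K=N^{26},\quad p=N^{28},\quad t_0=N^{300},\quad t_1=\lfloor t_0e^q\rfloor,\quad\gamma=q^{-4}.$$
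We take $q$ large enough that $\log t_1\le 3q/2$.

We write $x=O^*(y)$ if $|x|\le q^{C'}y$, and $x=\Omega^*(y)$ if $x\ge q^{-C'}y$, where $C'$ is an absolute constant *that does not depend on $C_0$*. Only finitely many such constants occur, and $C_0$ is chosen much larger than all of them. A term $O^*(1/N)$ is thus negligible against a term $\Omega^*(1)$.

The times $i,s,t$ range over $\{t_0,\dots,t_1\}$, and time $t$ will be iteration $t-t_0$. Put
$$\tau_t=\log(t/t_0),\quad u_t=K\tau_t,\quad j_t=\lfloor u_t\rfloor,\quad\lambda_t=e^{-\gamma\tau_t}\in[1-q^{-3},1].$$
Around time $t$, it takes $\Theta(t/K)$ steps for $u$ to increase by 1.

The space $\mathbb R^d$ has $Kq+2$ *front coordinates*, with basis $e_0,\dots,e_{Kq+1}$, and $p$ *clock coordinates*. Hence $p\le d\le2p$.

### B.2 The clock

Let $\Lambda_{is}=(1-|u_i-u_s|/4)_+$ and $k_{is}=\mathbf 1\{s\le i\}\Lambda_{is}$.

**Lemma 1.** *There are vectors $c_t,y_t$ supported on the clock coordinates, and numbers $h_{is}$ with $\Lambda_{is}\le h_{is}\le O^*(\Lambda_{is})$, such that*
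$$\langle c_i,y_s\rangle=N^7k_{is}+O^*(N^{-7}),\qquad\langle c_i,c_s\rangle=N^{16}h_{is}+O^*(N^2),\qquad\|y_s\|=O^*(N^{-1}),$$
$$\Big\|\sum_{s<t}c_sc_s^\top\Big\|=O^*(tN^{-10}),\qquad\Big\|\sum_{s<t}y_sy_s^\top\Big\|=O^*(tN^{-28}).$$

*Proof.* Take $r=O(q)$ with $2^r>t_1$. Index coordinates by the dyadic intervals of $\{0,\dots,2^r-1\}$, plus one extra coordinate. Let $z_i$ be the indicator of the extra coordinate and of at most $r+1$ dyadic intervals that partition $\{0,\dots,i\}$. Let $z'_s$ be the indicator of the $r+1$ dyadic intervals containing $s$. Then $\langle z_i,z'_s\rangle=\mathbf 1\{s\le i\}$ and $1\le\langle z_i,z_s\rangle\le r+2$.

The functions $\chi_s=\frac12\mathbf 1_{[u_s,u_s+4]}\in L^2(\mathbb R)$ satisfy $\langle\chi_i,\chi_s\rangle=\Lambda_{is}$. Set
$$c_i=N^8\,\Pi(z_i\otimes\chi_i),\qquad y_s=N^{-1}\Pi(z'_s\otimes\chi_s),\qquad h_{is}=\langle z_i,z_s\rangle\Lambda_{is},$$
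where $\Pi$ is a Gaussian map from the span of these tensors to $\mathbb R^p$, as in Appendix D.

By (D1) and a union bound, with high probability $\Pi$ preserves all inner products between the tensors up to $O^*(p^{-1/2})=O^*(N^{-14})$. This gives the first three claims.

For either family of tensors, the Gram matrix of those with $s<t$ has trace $O^*(t)$. Its row sums, and hence its norm, are $O^*(t/K)$. Since $p\ge K$, (D2) and a union bound give the last two claims. ∎

These vectors are fixed from now on.

### B.3 The instance

Let $r_t(j)=1+(q-1)\min\{1,(u_t-j-1)_+\}$ on the front coordinates, and $r_t(j)=1$ on the clock coordinates. Define the diagonal matrices
$$X_t=\lambda_t\operatorname{diag}(r_t),\qquad G_t=\frac1t\Big(t_0I+\sum_{s<t}X_s\Big).$$
Their diagonal entries lie in $[0.9,q]$. On the clock coordinates and on the front coordinates $j\ge j_t$, we have $X_t(j)=\lambda_t$, and $G_t(j)$ takes a common value $g_t\in[\lambda_t,1]$.

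Let the $\sigma_t$ be independent and uniform on $\{\pm1\}^d$. Set
$$f_t=X_t^{1/2}\sigma_t,\qquad\tilde a_t=f_t+c_t,\qquad\tilde b_t=e_{j_t}+y_t .$$
Note that $\|c_t\|=O^*(N^8)$, and that $\|\tilde a_t\|$ is both $O^*(N^{14})$ and $\Omega^*(N^{14})$.

Start from $V_{t_0}=t_0I$ and $U_{t_0}=(t_0/p)I$. Update $V_t,U_t,W_t$ as in the algorithm, using $a_t=\alpha_t\tilde a_t$ and $b_t=\beta_t\tilde b_t$, where $\alpha_t,\beta_t>0$ are given by
$$\alpha_t^2=\operatorname{clip}\frac{\operatorname{tr}(X_tW_t)}{\tilde a_t^\top W_t\tilde a_t},\qquad\beta_t^2=\operatorname{clip}\frac{\lambda_t/t}{\tilde b_t^\top V_t^{-1}\tilde b_t}.$$
Here $\operatorname{clip}$ is the projection on $[1/2,2]$. The matrices $V_t$ and $U_t$ depend only on $(\sigma_s)_{s<t}$.

The targets are the $b_t$. The arms are the $a_t$, together with the following *good arms*. Take a Hadamard matrix of order between $d$ and $2d$ and keep $d$ of its columns. In each row, multiply the front entries by $\sqrt q/4$ and the clock entries by $N^{-1/2}$. The uniform design $w^\circ$ on these rows satisfies
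$$V_{w^\circ}=(q/16)I\oplus N^{-1}I.\tag{1}$$

We must show that $a_t$ and $b_t$ are the unique maximizers at time $t$.

### B.4 Analysis under concentration

By (D3) and (D4), if a vector $z$ or a matrix $B$ is independent of $\sigma_i$, then with probability at least $1-e^{-q^2}$,
$$\langle f_i,z\rangle=O^*(\|z\|),\qquad\tilde a_i^\top B\tilde a_i=\operatorname{tr}(X_iB)+O^*(N^{16}\|B\|).\tag{2}$$
In the second estimate, the term quadratic in $f_i$ deviates by $O^*(\sqrt d\|B\|)$, and the terms containing $c_i$ are $O^*(N^{16}\|B\|)$.

We apply (2), and later Azuma's inequality, to a bounded number of families, each indexed by at most three times. By a union bound, all these estimates hold together with positive probability. The same is true when we add
$$\Big\|\sum_{i\le s<t}(\tilde a_s\tilde a_s^\top-X_s-c_sc_s^\top)\Big\|\le tN^{-100}\quad\text{for all } i\le t.\tag{3}$$
Indeed, (D3) bounds each entry of this sum by $O^*(N^8\sqrt t)$. We fix signs for which all the estimates hold.

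Define the normalized matrices $M_t=tV_t^{-1}$ and $Z_t=tW_t=M_t(U_t/t)M_t$. Their deterministic counterparts are $G_t^{-1}$ and $Z_t^\circ=G_t^{-1}(U_t^\circ/t)G_t^{-1}$, where
$$U_t^\circ=\frac{t_0}pI+\sum_{s<t}\mu_s\tilde b_s\tilde b_s^\top,\qquad\mu_s=\frac{\lambda_s}{\tilde b_s^\top G_s^{-1}\tilde b_s}=\frac{\lambda_sg_s}{1+\|y_s\|^2}\in[0.9,1].$$
Each $e_j$ occurs $O(t/K)$ times before $t$. With Lemma 1, this shows that $U_t/t$, $U^\circ_t/t$ and $Z^\circ_t$ have norm $O^*(N^{-26})$. Both $U_t/t$ and $U^\circ_t/t$ have trace $\Theta(1)$. Hence
$$\Omega(q^{-2})\le\operatorname{tr}(X_tZ^\circ_t)\le O(q).\tag{4}$$

**Lemma 2.** *For all $t$, we have $\alpha_t^2=1+O^*(N^{-10})$, $\beta_t^2=\mu_t+O^*(N^{-10})$, and*
$$\|M_t-G_t^{-1}\|=O^*(N^{-10}),\qquad\|Z_t-Z_t^\circ\|=O^*(N^{-36}).$$
*In particular, the clipping is never active.*

*Proof.* Let $\hat V_t=t_0I+\sum_{s<t}\tilde a_s\tilde a_s^\top$. By (3) and Lemma 1, $\|\hat V_t/t-G_t\|=O^*(N^{-10})$.

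The clipping ensures $\hat V_t/2\preceq V_t\preceq2\hat V_t$, so $I/(3q)\preceq M_t\preceq4I$. It follows that $\|Z_t\|=O^*(N^{-26})$ and $\operatorname{tr}(X_tZ_t)=\Omega^*(1)$. Since $Z_t$ is independent of $\sigma_t$, (2) gives $\alpha_t^2=1+O^*(N^{-10})$ for every $t$.

This implies $\|V_t-\hat V_t\|/t=O^*(N^{-10})$, which gives the claim on $M_t$. The claim on $\beta_t$ follows from its definition. Then $\|U_t-U_t^\circ\|/t=O^*(N^{-36})$, which gives the claim on $Z_t$. ∎

Lemma 2 and (2) give, for all $i$ and $t$,
$$\tilde a_i^\top Z_t\tilde a_i=\operatorname{tr}(X_iZ_t^\circ)+O^*(N^{-8})=O^*(1),\tag{5}$$
$$\tilde a_i^\top M_tX_tZ_t\tilde a_i=\operatorname{tr}(X_iG_t^{-1}X_tZ_t^\circ)+O^*(N^{-8}).\tag{6}$$

**Lemma 3.** *If $\tau_i\ge\tau_t-N^{-6}$, then for every $s$,*
$$\tilde a_i^\top M_t\tilde b_s=\pm\frac{\sqrt{X_i(j_s)}}{G_t(j_s)}+\frac{N^7k_{is}}{g_t}+O^*(N^{-1}).$$

*Proof.* Lemmas 1 and 2 give $c_i^\top M_t\tilde b_s=N^7k_{is}/g_t+O^*(N^{-2})$.

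To treat $f_i$, we approximate $M_t$ by a matrix $M'$ independent of $\sigma_i$. If $i\ge t$, take $M'=M_t$. If $i<t$, take $M'=tV'^{-1}$ with
$$V'=V_i+\sum_{i\le l<t}(X_l+c_lc_l^\top).$$
The sum has norm $O^*(tN^{-6})$. By (3) and the bound on $\alpha_l$, we get $\|V_t-V'\|/t=O^*(N^{-16})$.

In both cases $f_i^\top(M_t-M')\tilde b_s=O^*(N^{-2})$. By (2), $f_i^\top(M'-G_t^{-1})\tilde b_s=O^*(N^{-10})$ and $\langle f_i,y_s\rangle=O^*(N^{-1})$. The remaining term is $f_i^\top G_t^{-1}e_{j_s}$, which is the first term of the claim. ∎

**Lemma 4.** *For $i\ne t$, let $\xi_{it}=(\tilde a_t^\top M_t\tilde a_i)(\tilde a_t^\top Z_t\tilde a_i)$.*

1. *We have $-O^*(N^3)\le\xi_{it}\le O^*(N^4)$.*
2. *If $0<u_t-u_i\le1$, then $\xi_{it}=\Omega^*(N^4)$.*
3. *If $|u_t-u_i|\ge4$, then $\xi_{it}=O^*(N)$, and its mean over $\sigma_t$ is*
$$\bar\xi_{it}=\operatorname{tr}(X_iG_t^{-1}X_tZ^\circ_t)+O^*(N^{-2}).$$

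*Proof.* The vectors $M_t\tilde a_i$ and $Z_t\tilde a_i$ are independent of $\sigma_t$. Moreover, $\|Z_t\tilde a_i\|^2\le\|Z_t\|\,\tilde a_i^\top Z_t\tilde a_i$. So (2) and (5) give
$$f_t^\top M_t\tilde a_i=O^*(N^{14}),\qquad f_t^\top Z_t\tilde a_i=O^*(N^{-13}).$$

In the terms containing $c_t$, replace $M_t$ and $Z_t$ by $G_t^{-1}$ and $Z_t^\circ$. By Lemma 2 this costs $O^*(N^{12})$ and $O^*(N^{-14})$ respectively. By (2), $c_t^\top G_t^{-1}f_i=O^*(N^8)$ and $c_t^\top Z^\circ_tf_i=O^*(N^{-18})$. Using Lemma 1 and $\sum_{s<t}(k_{ts}+k_{is})=O(t/K)$, we obtain
$$c_t^\top M_t\tilde a_i=N^{16}h_{it}/g_t+O^*(N^{12}),\qquad c_t^\top Z_t\tilde a_i=N^{-12}h'_{it}+O^*(N^{-14}),$$
where
$$h'_{it}=g_t^{-2}\Big(\frac{t_0}th_{it}+\frac Kt\sum_{s<t}\mu_sk_{ts}k_{is}\Big).$$
Both $h_{it}$ and $h'_{it}$ are nonnegative and $O^*(1)$. Thus $\xi_{it}=N^4h_{it}h'_{it}/g_t+O^*(N^3)$, which proves 1.

In case 2 we have $h_{it}\ge3/4$. If $u_i<1$, the first term of $h'_{it}$ is $\Omega(1)$. Otherwise, the times $s$ with $u_i-1\le u_s<u_i$ make its second term $\Omega(1)$.

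In case 3 we have $h_{it}=h'_{it}=0$, so $\xi_{it}=O^*(N)$. Its mean over $\sigma_t$ is $\tilde a_i^\top M_tX_tZ_t\tilde a_i+(c_t^\top M_t\tilde a_i)(c_t^\top Z_t\tilde a_i)$, and (6) concludes. ∎

### B.5 The order of the targets

**Lemma 5.** *For $i\ne t$, we have $b_i^\top V_t^{-1}b_i<b_t^\top V_t^{-1}b_t$.*

*Proof.* The right-hand side equals $\lambda_t/t$. Fix $i$, and put $j=j_i$ and $\varrho_t=(t/\lambda_t)\,b_i^\top V_t^{-1}b_i$. Then $\varrho_i=1$. The Sherman-Morrison formula and Lemma 2 give
$$t\log\frac{\varrho_{t+1}}{\varrho_t}=1+\gamma-\big(1+O^*(N^{-2})\big)\,G_t(j)\,(\tilde a_t^\top M_t\tilde b_i)^2+O(1/t).\tag{7}$$
We evaluate (7) with Lemma 3.

If $t<i$, then $k_{ti}=0$ and $X_t(j)/G_t(j)=\lambda_t/g_t\le1$. So (7) is at least $\gamma-O^*(1/N)>0$. Hence $\varrho_t<1$ for all $t<i$.

If $0\le u_t-u_i\le1$, then (7) is $-\Omega^*(N^{14})$. It never exceeds 2. Hence $\varrho_t<1$ for all $t>i$, up to and including the first time with $u_t-u_i\ge4$.

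From that time on, $k_{ti}=0$ and $X_t(j)=\lambda_tq$, and we argue by induction. If $G_t(j)\le4$, then (7) is negative, so $\varrho_{t+1}<\varrho_t<1$. Otherwise $G_{t+1}(j)\ge3$, and Lemma 2 gives $\varrho_{t+1}\le1/2$. ∎

### B.6 The order of the arms

Fix $i$. The score of $a_t$ at time $t$ is $\operatorname{tr}(X_tW_t)$. With $W_t^\circ=Z_t^\circ/t$, define the lead of $a_i$ and its deterministic counterpart by
$$R_t=a_i^\top W_ta_i-\operatorname{tr}(X_tW_t),\qquad R_t^\circ=\operatorname{tr}\big((X_i-X_t)W_t^\circ\big).$$
Both vanish at $t=i$. Write $\Delta=|\tau_t-\tau_i|\le q$.

**Lemma 6.** *We have $tR_t^\circ\le-\Omega^*(\Delta)+O^*(1/K)$.*

*Proof.* We use the identity $X_i-X_t=(\lambda_i/\lambda_t-1)X_t+\lambda_i\operatorname{diag}(r_i-r_t)$.

Let $i>t$. By (4), the first part contributes $-\Omega^*(\Delta)$. The second part is supported on at most $K\Delta+2$ front coordinates, all with $j>u_t-2$. On these, $Z_t^\circ(j)=O(1/p)$, except for at most two coordinates where $Z_t^\circ(j)=O(1/K)$. So the second part contributes $O^*(\Delta N^{-2}+1/K)$.

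Let $i<t$. By (4), the first part contributes $O(q^{-3}\Delta)$. The second part is nonpositive in every coordinate. For each integer $j$ with $\max(u_i,u_t-K)\le j\le u_t-2$, we have $r_i(j)-r_t(j)=1-q$ and $Z_t^\circ(j)=\Omega(q^{-2}/K)$. There are at least $K\Delta/q-3$ such $j$. So the second part contributes at most $-\Omega(q^{-2}\Delta)+O(1/K)$. ∎

**Lemma 7.** *For $t\neq i$, we have $R_t<0$.*

*Proof.* By (5) and Lemma 2, $tR_t=tR_t^\circ+O^*(N^{-8})$. Lemma 6 therefore settles the case $\Delta\ge N^{-6}$. Assume now $\Delta<N^{-6}$, and consider the steps $s\to s+1$ between $i$ and $t$.

*Increments.* The Sherman-Morrison formula gives
$$s^2(W_{s+1}-W_s)=M_sb_sb_s^\top M_s-M_sa_sa_s^\top Z_s-Z_sa_sa_s^\top M_s+E_s,\tag{8}$$
with $\|E_s\|=O^*(N^{56}/s)\le N^{-200}$. Similarly, $sG_s$ increases by $X_s$ and $U_s^\circ$ increases by $\mu_s\tilde b_s\tilde b_s^\top$. So for $X\in\{X_i,X_s\}$,
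$$s^2\operatorname{tr}\big(X(W^\circ_{s+1}-W_s^\circ)\big)=\mathcal D_s(X)+O^*(N^{-2}),$$
where
$$\mathcal D_s(X)=\mu_sX(j_s)/g_s^2-2\operatorname{tr}(XG_s^{-1}X_sZ^\circ_s)=O^*(1).$$
By (8), (6) and Lemma 2, we also have $s^2\operatorname{tr}(X_s(W_{s+1}-W_s))=\mathcal D_s(X_s)+O^*(N^{-2})$.

Next, $s(X_{s+1}-X_s)$ is the sum of $O(\gamma)X_s$ and of at most two diagonal entries of size $O(qK)$. Hence $s^2\operatorname{tr}((X_{s+1}-X_s)W_{s+1}^\circ)=O^*(1)$. Replacing $W_{s+1}^\circ$ by $W_{s+1}$ changes this quantity by $O^*(N^{-8})$.

It follows that $s^2(R^\circ_{s+1}-R_s^\circ)=O^*(1)$. Moreover, the excess increment
$$\varepsilon_s=s^2\big[(R_{s+1}-R_s)-(R^\circ_{s+1}-R_s^\circ)\big]$$
satisfies
$$\varepsilon_s=\alpha_i^2\big[\beta_s^2(\tilde a_i^\top M_s\tilde b_s)^2-2\alpha_s^2\xi_{is}\big]-\mathcal D_s(X_i)+O^*(N^{-2}).$$
For $s=i$, we define $\xi_{ii}$ by the formula of Lemma 4. It is $\Omega^*(N^{28})$, by (4), (5) and the lower bound on $\|\tilde a_i\|$. Lemmas 3 and 4 now give the following bounds.

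| Position of $s$ | Excess increment |
|---|---|
| $0<u_i-u_s\le1$ | $\varepsilon_s\ge\Omega^*(N^{14})$ |
| $1<u_i-u_s<4$ | $\varepsilon_s\ge-O^*(N^4)$ |
| $0\le u_s-u_i\le1$ | $\varepsilon_s\le-\Omega^*(N^4)$ |
| $1<u_s-u_i<4$ | $\varepsilon_s\le O^*(N^3)$ |
| $\lvert u_s-u_i\rvert\ge4$ | $\varepsilon_s=-2(\xi_{is}-\bar\xi_{is})+O^*(1/N)$ |

*Summation.* Suppose $|u_t-u_i|\le1$. By the first and third rows, $R$ increases strictly up to time $i$ and decreases strictly afterwards. Since $R_i=0$, we get $R_t<0$.

Suppose $|u_t-u_i|>1$. For $s\neq i$, the variables $(\xi_{is}-\bar\xi_{is})\mathbf 1\{\|M_s\|\le4\}$ are martingale differences for the filtration that reveals $\sigma_i$ first and then the other signs in order. They are $O^*(N^{30})$ for every value of the signs, and the indicator equals 1 for the signs we fixed. By (D3), their sum with weights $s^{-2}$ over the steps of the last row is $O^*(N^{30}t^{-3/2})\le N^{-100}/t$.

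Among the steps between $i$ and $t$, $\Theta(t/K)$ satisfy $|u_s-u_i|\le1$, and $O(t/K)$ satisfy $|u_s-u_i|<4$. There are $O(t\Delta)$ steps in total. Whether $t<i$ or $t>i$, the table gives
$$t(R_t-R_t^\circ)\le-\Omega^*(N^4/K)+O^*(\Delta/N)+O(N^{-100}).$$
Adding the bound of Lemma 6 yields $R_t<0$. ∎

**Lemma 8.** *At each time $t$, every good arm has a smaller score than $a_t$.*

*Proof.* Let $a$ be a good arm. By Lemma 2, $a^\top Z_ta=a^\top Z_t^\circ a+O^*(N^{-9})$. The front block of $Z^\circ_t$ is diagonal, and its clock block has norm $O^*(N^{-28})$ by Lemma 1. Splitting $a$ into its two blocks gives
$$a^\top Z_ta\le\frac q8\sum_{j\text{ front}}Z_t^\circ(j)+O^*(1/N).$$
The coordinates $j>u_t-2$ contribute $O^*(N^{-2})$ to this sum. All the others have $X_t(j)\ge q/2$. Hence $a^\top Z_ta\le\frac14\operatorname{tr}(X_tZ_t^\circ)+O^*(1/N)$. By (4) and Lemma 2, this is less than $\operatorname{tr}(X_tZ_t)=a_t^\top Z_ta_t$. ∎

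### B.7 Proof of Theorem 1

By (1), $\rho\le\varphi(w^\circ)\le2\,(16/q+O^*(1/N))\le33/q$.

Let $j=j_{t_1}$. Every $a_t$ satisfies $\langle a_t,e_j\rangle^2\le2$, while $\langle b_{t_1},e_j\rangle^2\ge1/2$. So every design $w$ supported on the $a_t$ has
$$\varphi(w)\ge\frac{\langle b_{t_1},e_j\rangle^2}{V_w(j)}\ge\frac14\ge\frac{q\rho}{132}.$$

Now divide the arms by $\sqrt{t_0}$ and the targets by $\sqrt{t_0/p}$. This turns the initial matrices into the identity, and changes neither the maximizers nor the ratio $\varphi/\rho$. By Lemmas 5, 7 and 8 and induction, Saddle Frank-Wolfe selects $(a_t,b_t)$ at iteration $t-t_0$, without ties, for all $t\le t_1$. This covers more than $\lceil e^q\rceil$ iterations.

By (1), the rescaled instance is $t_0$-scaled, and $t_0\le d^{11}$. Finally, $d\le2q^{28C_0}$, and each of $\mathcal A$ and $\mathcal B$ has at most $t_1+2d$ elements. ∎

### B.8 Proof of Corollary 1

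Let $e=e_{Kq+1}$. All targets are orthogonal to $e$, and no arm is. Changing the sign of an arm does not affect the algorithm, so we may assume $\langle a,e\rangle<0$ for all arms.

For a small $\eta>0$, set $\theta=e/\eta$. Add the arm $0$, and the arms $-\eta(b+\eta e)$ for $b\in\mathcal B$. The unique best arm is $0$, and
$$\mathcal B^\star(\theta)=\{b+\eta e:\ b\in\mathcal B\}\ \cup\ \{-\eta a/|\langle a,e\rangle|:\ a\text{ an original arm}\}.$$
As $\eta\to0$, the first set tends to $\mathcal B$, while the second set and the new arms tend to $0$. The run is determined by finitely many strict inequalities, so for small $\eta$ the same arms are selected. The lower bound on $\varphi(w)$ is unchanged, and $\varphi(w^\circ)$ is continuous in $\eta$. The bounds on the scale and on the size of the instance still hold. ∎

## C Proof of Convergence

We write $x\lesssim y$ for $x\le O(y)$ with an absolute constant. An $L$-scaled instance satisfies $d\le L^4$ and $L^{-4}\le\rho\le L^4$. Since $n\ge L^C$ with $C$ large, each fixed power of $L$, $d$ or $\log n$ below is smaller than each fixed positive power of $n$. Put
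$$\ell_t=a_t^\top V_t^{-1}a_t,\qquad D_t=\log\det U_t,\qquad\Delta_t=D_{t+1}-D_t=\log(1+b_t^\top U_t^{-1}b_t).$$
Both $D_{n+1}$ and $\log\det V_{n+1}=\sum_{t\le n}\log(1+\ell_t)$ are at most $2d\log n$.

### C.1 Preliminary bounds

**Lemma 9.** *Let $\rho'=(1+n^{-1/5})\rho$ and $t\ge\sqrt n/2$. Then $F_t^2\le t\rho's_t$, and*
$$t^2v_t\le\Psi_t+t\rho',\qquad t^2(v_t+s_t)\le2\Psi_t+4t\rho'.\tag{9}$$

*Proof.* For a design with $V_w\succ0$, the Cauchy-Schwarz inequality gives
$$F_t^2\le\operatorname{tr}(V_wW_t)\operatorname{tr}(U_tV_w^{-1})\le s_t\operatorname{tr}(U_tV_w^{-1}).$$
Mix an optimal design and $w^\circ$ with weights $1-x$ and $x$. The last trace is then at most $t\rho/(1-x)+dL^2/x$. The minimum over $x$ is $(\sqrt{t\rho}+L\sqrt d)^2\le t\rho'$.

Consequently, $2tF_t$ is at most both $t^2s_t+t\rho'$ and $t^2s_t/2+2t\rho'$. This gives (9). ∎

**Lemma 10.** *For every $k\in[\sqrt n,n]$, some $t\in[k/2,k)$ satisfies $t(v_t+s_t)\lesssim(d\log n)^2\rho$.*

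*Proof.* We have $U_{t+1}\preceq e^{\Delta_t}U_t$. With the Sherman-Morrison formula, this gives
$$F_{t+1}\le e^{\Delta_t}\Big(F_t-\frac{s_t}{1+\ell_t}\Big).$$
Take logarithms and sum over $t$. Since $F_0=d$ and $F_n\ge d/(1+nL^2)$, we obtain
$$\sum_{t<n}\Big(\Delta_t+\log(1+\ell_t)+\frac{s_t}{(1+\ell_t)F_t}\Big)\le8d\log n.$$
So for some $t\in[k/2,k)$, the three numbers $b_t^\top U_t^{-1}b_t$, $\ell_t$ and $s_t/F_t$ are all $\lesssim d\log n/t$.

Combining this with $F_t^2\le t\rho's_t$ gives $F_t\lesssim\rho\,d\log n$, and then the bound on $s_t$. The bound on $v_t$ follows from $V_t^{-1}\preceq F_tU_t^{-1}$. ∎

Let $\Gamma=n^{1/400}$. Call a time $t\ge\sqrt n/2$ *regular* if $t(v_t+s_t)\le\Gamma\rho$. Let $t_0$ be the regular time given by Lemma 10 for $k=\sqrt n$.

Since $U_t\succeq I$, we have $s_t\ge\operatorname{tr}(V_{w^\circ}W_t)\ge L^{-2}\|V_t^{-1}\|^2$. At a regular time, therefore,
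$$L^2\|V_t^{-1}\|\le L^5\sqrt{\Gamma/t}\le t^{-0.45},\qquad F_t\lesssim\Gamma\rho.\tag{10}$$
As $V_t$ is nondecreasing and $tV_{w_t}=V_t-I$, it follows that
$$\varphi(w_t)\le tv_t/(1-n^{-1/5})\quad\text{for all }t\ge t_0.\tag{11}$$

### C.2 An averaging lemma

For finitely supported sequences $(x_i)_{i\in\mathbb Z}$ and $(y_i)_{i\in\mathbb Z}$ in a Euclidean space, put
$$J(i,t)=\langle x_i,y_t\rangle-\langle x_t,y_i\rangle-2\langle x_i,x_t\rangle.$$

**Lemma 11.** *For every large integer $H$, there are weights $\kappa_1\ge\dots\ge\kappa_H\ge0$ with sum 1 such that, for all such sequences,*
$$\sum_{k=1}^H\kappa_k\sum_iJ(i,i-k)\lesssim\frac1{\log^2H}\sum_i\|y_i\|^2+H^{-1/4}\sum_i\|x_i\|^2.$$

*Proof.* For $0<u<1$, consider the probability sequence with mass $u$ at $0$ and mass $2u\big(\frac{1-u}{1+u}\big)^k$ at each $k\ge1$. With $z=\tan(\omega/2)$, its Fourier transform at $\omega$ is
$$\frac{u^2(1+z^2)+\mathrm i\,u(1-u^2)z}{u^2+z^2}.$$
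Let $m=\lfloor\frac14\log_2H\rfloor$. Mix these sequences over $u=2^{-m-j}$, $1\le j\le m$, with weights $p_j=2j/(m(m+1))$.

Write $|z|=2^{-m-l}$ with $l$ real. The transform $A+\mathrm iB$ of the mixture satisfies
$$A\ge\sum_j\frac{p_j}{1+4^{j-l}},\qquad|B|\le\sum_jp_j2^{-|j-l|}.$$
If $l\le1$, then $A\gtrsim4^l/m^2$ and $|B|\lesssim2^l/m^2$. If $l\ge1$, then $A\gtrsim\min(l,m)^2/m^2$ and $|B|\lesssim\min(l,m)/m^2$. In both cases $B^2\lesssim A/m^2$.

Remove the mass at $0$, which is at most $H^{-1/4}$ and affects only $A$. Remove the mass beyond $H$, which is at most $e^{-2\sqrt H}\le1/H$. Renormalize to obtain $\kappa$. For an absolute constant $c$, its transform satisfies
$$(\operatorname{Im}\hat\kappa)^2\lesssim\frac{\operatorname{Re}\hat\kappa+cH^{-1/4}}{m^2}.$$

By Parseval's identity, the sum to be bounded is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(2|\operatorname{Im}\hat\kappa|\,\|\hat x\|\|\hat y\|-2\operatorname{Re}\hat\kappa\,\|\hat x\|^2\Big)d\omega.$$
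The first term of the integrand is at most $2(\operatorname{Re}\hat\kappa+cH^{-1/4})\|\hat x\|^2+O(m^{-2})\|\hat y\|^2$. This proves the lemma. ∎

### C.3 Growth of the energy

**Lemma 12.** *Let $t_0<m\le n$, and suppose that all times in $[t_0,m)$ are regular. Then, with $\eta=C_1/\log^2n$ for an absolute constant $C_1$,*
$$\Psi_m\le\Psi_{t_0}+\eta\sum_{t=t_0}^{m-1}t^2v_t\Delta_t+n^{-1/200}m\rho.$$

*Proof.* Let $H=\lfloor n^{1/20}\rfloor$ and $\omega_t=(1+t\ell_t)\Gamma\rho$. By (10) and the bound on $\log\det V_{n+1}$,
$$\sum_{t=t_0}^m\omega_t\lesssim m\Gamma\rho\,d\log n,\qquad\bar\omega:=\max_{t_0\le t\le m}\omega_t\lesssim m^{0.55}\Gamma\rho.\tag{12}$$

*Step 1: two sequences.* Define $P_0=I$, $\hat a_t=P_ta_t$ and $P_{t+1}=(I+\hat a_t\hat a_t^\top)^{-1/2}P_t$. Then $P_t^\top P_t=V_t^{-1}$.

Let $Q_t=[I,b_0,\dots,b_{t-1},0,\dots,0]$, padded with zero columns to a common width. Then $Q_sQ_t^\top=U_{\min(s,t)}$. In the space of matrices with the Frobenius inner product, set
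$$x_t=(t\hat a_t\hat a_t^\top-I)P_tQ_{t+H+1},\qquad y_t=tP_tb_tb_t^\top U_{t+1}^{-1}Q_{t+1}.$$
We have $\|y_t\|_F^2=t^2v_t\,b_t^\top U_{t+1}^{-1}b_t\le t^2v_t\Delta_t$. For $|i-t|\le H$,
$$\langle x_i,y_t\rangle=t\,(P_tb_t)^\top(i\hat a_i\hat a_i^\top-I)P_ib_t.\tag{13}$$

*Step 2: one increment.* Let $\psi_t(a,b)=t^2(b^\top V_t^{-1}b+a^\top W_ta)-2tF_t$. Its maximum over $\mathcal A\times\mathcal B$ is $\Psi_t$, attained at $(a_t,b_t)$.

Fix $t_0\le t<i\le\min(t+H,m)$, and write
$$\alpha=P_ta_i,\quad\alpha'=P_ta_t,\quad\beta=P_tb_i,\quad\beta'=P_tb_t,\quad\hat U=P_tU_tP_t^\top.$$
By regularity, $\|\beta\|^2$, $\|\beta'\|^2$, $\alpha^\top\hat U\alpha$ and $\alpha'^\top\hat U\alpha'$ are at most $\Gamma\rho/t$. By (10), $\|P_iP_t^{-1}-I\|\lesssim\delta$, where $\delta=Ht^{-0.45}$. In particular $\|\alpha\|^2\lesssim\ell_i$.

By the Sherman-Morrison formula, from time $t$ to time $t+1$:

- the variance of $b_i$ changes by $-\langle\alpha',\beta\rangle^2/(1+\ell_t)$;
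- the score of $a_i$ becomes $z^\top\hat Uz+\langle z,\beta'\rangle^2$, with $z=\alpha-\langle\alpha,\alpha'\rangle\alpha'/(1+\ell_t)$;
- $F$ changes by $v_t-(s_t+\langle\alpha',\beta'\rangle^2)/(1+\ell_t)$.

Up to an error $O(t^{-0.45}(\omega_i+\omega_t))$, the increment $\psi_{t+1}(a_i,b_i)-\psi_t(a_i,b_i)$ therefore equals
$$2t(\|\beta\|^2-v_t)+t^2\big(\langle\alpha,\beta'\rangle^2-\langle\alpha',\beta\rangle^2\big)-2\big(t^2\langle\alpha,\alpha'\rangle\,\alpha^\top\hat U\alpha'-t\alpha^\top\hat U\alpha-ts_t+F_t\big).$$
With $S=t\alpha\alpha^\top-I$ and $S'=t\alpha'\alpha'^\top-I$, this is exactly
$$t(\|\beta\|^2-v_t)+t\beta'^\top S\beta'-t\beta^\top S'\beta-2\langle SP_tQ_t,S'P_tQ_t\rangle.\tag{14}$$
The first term is nonpositive, since $v_t$ is the largest variance.

*Step 3: comparison with $J$.* We have
$$\|(i\hat a_i\hat a_i^\top-I)P_iP_t^{-1}-S\|\lesssim\delta(1+t\ell_i).$$
By (13), the second and third terms of (14) thus equal $\langle x_i,y_t\rangle-\langle x_t,y_i\rangle$ up to $O(\delta(\omega_i+\omega_t))$.

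For the last term, regularity and (10) give $\|SP_tQ_t\|_F^2\lesssim\omega_i$. Also $\|P_tQ_t\|_F^2=F_t$ and $\|P_t(Q_{i+H+1}-Q_t)\|_F^2\lesssim Hv_t$. Therefore
$$\|x_i-SP_tQ_t\|_F\lesssim(1+t\ell_i)\big(\delta+\sqrt{H/t}\big)\sqrt{\Gamma\rho}\lesssim\delta\,t^{0.275}\sqrt{\omega_i}\lesssim n^{-1/30}\sqrt{\omega_i}.$$
The same bounds hold for $x_t$, $S'$ and $\omega_t$. Altogether, $\|x_t\|_F^2\lesssim\omega_t$, $|J(i,t)|\lesssim\bar\omega$, and
$$\psi_{t+1}(a_i,b_i)-\psi_t(a_i,b_i)\le J(i,t)+O\big(n^{-1/30}(\omega_i+\omega_t)\big).$$

*Step 4: averaging.* We have $\Psi_{i-h}\ge\psi_{i-h}(a_i,b_i)$. So for $1\le h\le H$ and $t_0+h\le i\le m$,
$$\Psi_i-\Psi_{i-h}\le\sum_{k=1}^h\Big(J(i,i-k)+O\big(n^{-1/30}(\omega_i+\omega_{i-k})\big)\Big).\tag{15}$$
The case $h=1$ shows that $\Psi$ increases by at most $O(\bar\omega)$ per step. By (12), this proves the lemma when $m-t_0\le2H$.

Otherwise, set $x_i=y_i=0$ outside $[t_0,m)$ and sum (15) over $t_0+h\le i<m$. The left-hand side telescopes to at least $h(\Psi_m-\Psi_{t_0})-O(h^2\bar\omega)$. Extending the sums of $J$ to all $i\in\mathbb Z$ costs another $O(h^2\bar\omega)$.

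Multiply by $\kappa_h-\kappa_{h+1}\ge0$, with $\kappa_{H+1}=0$, and sum over $h$. Since $\sum_hh(\kappa_h-\kappa_{h+1})=1$, we obtain
$$\Psi_m-\Psi_{t_0}\le\sum_k\kappa_k\sum_iJ(i,i-k)+O\Big(H\bar\omega+n^{-1/30}\sum_t\omega_t\Big).$$
Now apply Lemma 11. The term in $y$ gives the sum in the statement. By (12), all the other terms add up to $O(n^{-1/80}\,m\Gamma\rho\,d\log n)\le n^{-1/200}m\rho$. ∎

### C.4 Proof of Theorem 2

**Part 1.** Apply Lemma 10 with $k=n$. Since $v_t$ is nonincreasing, $nv_n\le2tv_t$, and (11) concludes.

**A recursion for parts 2 and 3.** Assume $\log n\ge C\sqrt d$. Define
$$Y_{t_0}=\max(\Psi_{t_0},0)+n^{-1/200}t_0\rho\lesssim(d\log n)^2t_0\rho,$$
$$Y_{t+1}=(1+\eta\Delta_t)Y_t+\eta\rho't\Delta_t+n^{-1/200}\rho.$$
Unrolling the recursion gives
$$Y_m\le e^{\eta(D_m-D_{t_0})}Y_{t_0}+\sum_{t=t_0}^{m-1}e^{\eta(D_m-D_t)}\big(\eta\rho't\Delta_t+n^{-1/200}\rho\big).\tag{16}$$
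For $C$ large, $\eta D_n\le2C_1d/\log n\le(\log n)/2000$. So $Y_m\lesssim n^{1/2000}(d\log n)^2m\rho$ for all $t_0\le m\le n$.

We claim that every $m\in[t_0,n]$ is regular and satisfies $\Psi_m\le Y_m$. This holds at $t_0$. Suppose it holds before $m$. Lemma 12 and the first inequality in (9) give $\Psi_m\le Y_m$. The second inequality in (9) and the bound on $Y_m$ then show that $m$ is regular. This proves the claim.

By (9) and (11), for all $m\in[t_0,n]$,
$$\varphi(w_m)\le\frac{\rho'+Y_m/m}{1-n^{-1/5}}.\tag{17}$$

**Part 2.** Let $m$ minimize $D_m-10d\log m$ over $[t_0,n]$. Comparison with $n$ shows that $m\ge n^{4/5}$. For $t_0\le t\le m$ we have $D_m-D_t\le10d\log(m/t)$. As $10d\eta\le1/2$, this gives $e^{\eta(D_m-D_t)}\le\sqrt{m/t}$.

Splitting the times into the ranges $[m2^{-k-1},m2^{-k})$, we get
$$\sum_{t=t_0}^{m-1}\sqrt{mt}\,\Delta_t\lesssim\sum_{k\ge0}m2^{-k/2}\,d(k+1)\lesssim dm.$$
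So (16) yields
$$Y_m/m\lesssim\big(n^{-3/20}(d\log n)^2+\eta d+n^{-1/200}\big)\rho\lesssim\rho\,d/\log^2n,$$
and (17) concludes.

**Part 3.** If $\log n\ge Cd$, then $\eta D_n\lesssim d/\log n\le1$. So (16) yields
$$Y_n/n\lesssim\big(n^{-1/2}(d\log n)^2+d/\log n+n^{-1/200}\big)\rho\lesssim\rho\,d/\log n,$$
and (17) concludes. ∎

## D Concentration Results

The following facts are standard. For (D1), (D2) and (D4), see Vershynin (2018). Below, $c>0$ is an absolute constant, $\Pi$ is a matrix with $p$ rows and independent $\mathcal N(0,1/p)$ entries, and $\sigma$ is a vector of independent uniform signs.

**(D1) Johnson-Lindenstrauss.** For fixed vectors $x,y$ and $0<\epsilon<1$,
$$\mathbb P\big(|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|>\epsilon\|x\|\|y\|\big)\le4e^{-cp\epsilon^2}.$$

**(D2) Chevet's inequality with Gaussian concentration.** For a fixed matrix $S$, with probability at least $1-e^{-p}$,
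$$\|\Pi S\|\le3\|S\|+\|S\|_F/\sqrt p.$$

**(D3) Azuma-Hoeffding.** For martingale differences $\zeta_s$ with $|\zeta_s|\le r_s$, where the $r_s$ are constants,
$$\mathbb P\Big(\Big|\sum_s\zeta_s\Big|>x\Big(\sum_sr_s^2\Big)^{1/2}\Big)\le2e^{-x^2/2}.$$

**(D4) Hanson-Wright.** For a fixed square matrix $B$ and $x\ge1$,
$$\mathbb P\big(|\sigma^\top B\sigma-\operatorname{tr}B|>x\|B\|_F\big)\le2e^{-cx}.$$
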